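# The Typical Computation of Random PAC Codes at the Polarized Cutoff Rate Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the computation $C$ of Fano or stack decoding of polarization-adjusted convolutional (PAC) codes grows with the block length $N$ when the bias values are the bit-channel cutoff rates. We first take a random convolution and the rate profile that follows the same cutoff rates, with a short frozen tail. On every binary memoryless symmetric channel with capacity strictly between 0 and 1, this ensemble achieves capacity, and we prove that
$$(\log N)^{1.36}\le \log C\le(\log N)^{1.64}$$
with probability tending to one. On the erasure channel, the lower exponent improves to $1.61$. These exponents come from evaluating $(\mu-1)/(\mu-2)$ at known bounds on the scaling exponent $\mu$ of polarization. We then consider arbitrary rate profiles and convolutions on the binary-input Gaussian channel. If the rate is bounded away from zero and maximum-likelihood decoding is reliable at some fixed lower SNR, then every positive moment of $C$ is exponential in $N$. For such codes, this metric admits no Pareto bound with a fixed exponent and a subexponential constant.

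## I. Introduction

PAC codes [1] place a convolution in front of the polar transform and are decoded by a tree search. Moradi [2] proposed the bit-channel cutoff rates $E_0(1,W_N^{(i)})$, or the bit-channel capacities, as the bias values of the search metric. At length 128, this gives good error-correction performance with low computation. It also led to a design rule [3]: the number of information bits among the first $l$ positions should not exceed $\sum_{i\le l}E_0(1,W_N^{(i)})$. Profiles that violate the rule are studied through guessing in [4], and Pareto upper bounds on the computation are stated under conditions of this kind in [2] and [5].

The average of the bit-channel cutoff rates tends to the capacity, so the rule admits capacity-achieving codes. We ask what the search costs, as $N$ grows, when both the metric and the rate profile follow these cutoff rates.

The analysis in [2] treats the branch metrics of the correct path as independent, as they are for convolutional codes. They are dependent: the variance of their sum is $N$ times the channel dispersion, whereas the sum of their variances is $o(N)$ [6]. Correlations between erasure bit-channels are computed in [7]. For list decoding, [8] proves concentration at the scale $\sqrt N$ for an entropy that measures the required list size, and [9] fits a statistical model to the correlated errors. To our knowledge, the effect of this dependence on the distribution of computation has not been determined. We obtain two results.

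1. For a random convolution and the terminated cutoff-rate profile, the computation is typically superpolynomial and at most quasi-polynomial, on every nontrivial binary memoryless symmetric (BMS) channel. Theorem 1 bounds its typical value and its tail from both sides in terms of the scaling exponent.
2. On the binary-input additive white Gaussian noise (BI-AWGN) channel, lowering the rate or changing the profile does not restore a Pareto law for these bias values. Theorem 2 shows that all positive moments are exponential for every code of positive rate that has a fixed SNR margin under maximum-likelihood (ML) decoding.

The first result has a simple explanation. Over a sub-block of length $M$ whose channel is not yet polarized, the correct-path metric has drift about $M^{1-1/\mu}$ and standard deviation about $\sqrt M$. It therefore falls by $M^{1-1/\mu}$ with probability about $\exp(-M^{1-2/\mu})$. There are polynomially many such sub-blocks, so the deepest fall occurs at $M^{1-2/\mu}\approx\log N$ and has size $(\log N)^{(\mu-1)/(\mu-2)}$. The computation is exponential in this size.

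Both theorems are asymptotic. They do not conflict with the simulations in [2], or with Pareto bounds whose constants may depend arbitrarily on $N$.

Throughout, $N=2^n$, $n$ is sufficiently large, and $\log$ has base 2. We write $\mathbf u^l=(u_1,\dots,u_l)$. The letters $c$ and $A$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $W$ and on the parameters $\Delta,\mu_1,\mu_2$ defined below.

Section II introduces the channels, codes and decoders. Section III relates the computation to the largest drop of the correct-path metric, and Sections IV and V bound that drop. Section VI gives the distribution of computation. Section VII treats arbitrary rate profiles, and Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Bit-channels and blocks

Fix a BMS channel $W$ with $0<I(W)<1$. For a BMS channel $V$ with uniform input, let $H=1-I$, let $Z$ be the Bhattacharyya parameter, and let $p$ be the bit error probability. The cutoff rate is $E_0(1,V)=1-\log(1+Z)$. We also use the random variables
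$$\xi=-\log P(X|Y),\qquad \delta=|P(0|Y)-P(1|Y)|.$$
The following relations are standard [10], [11]. Superscripts refer to the polar transforms $V^-$ and $V^+$.
$$2p\le H,\qquad Z^2\le H\le Z,\qquad \frac{\mathbb E\delta^2}{2\ln2}\le I\le\mathbb E\delta^2, \tag{1}$$
$$H^-+H^+=2H,\qquad H^2\le H^+\le H,\qquad I^2\le I^-\le I, \tag{2}$$
$$Z^+=Z^2,\qquad Z^-\le 2Z,\qquad 1-2p^-=(1-2p)^2. \tag{3}$$
The minus transform multiplies two independent copies of $\delta$. The plus transform adds two independent log-likelihood ratios (LLRs).

A *descendant* of $W$ at depth $m\ge0$ is the result of $m$ transforms. We write $V^{-j}$ and $V^{+j}$ for $j$ transforms of the same kind. A channel is *moderate* if $H\in[1/4,3/4]$.

A *block* is a dyadic interval $Q\subseteq\{1,\dots,N\}$. A block of length $2^{n-m}$ carries a descendant $V_Q$ at depth $m$. Its left and right halves $Q^-,Q^+$ carry $V_Q^-,V_Q^+$.

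Let $\mathbf u$ be uniform, and let $\mathbf y$ be the channel output when its polar transform is sent. The bits $\mathbf u_Q$ are in one-to-one correspondence with $|Q|$ *inputs* of $Q$. The output $\mathbf y$ and the bits preceding $Q$ provide observations of these inputs through independent copies of $V_Q$ [10]. With $\xi_i=-\log P(u_i|\mathbf y,\mathbf u^{i-1})$, the chain rule gives
$$\sum_{i\in Q}\xi_i=\sum_{j=1}^{|Q|}\xi'_j, \tag{4}$$
where the $\xi_j'$ are independent copies of the variable $\xi$ of $V_Q$. The inputs of $Q^{-j}$ are the parities of disjoint groups of $2^j$ inputs of $Q$.

### B. Scaling exponents

For a set $J$ of indices, define the *drift*
$$\Psi(J)=\sum_{i\in J}\big[I(W_N^{(i)})-E_0(1,W_N^{(i)})\big].$$
Every term is nonnegative. We call $3\le\mu_1\le\mu_2<\infty$ an *admissible pair* for $W$ if, uniformly in $N$,
$$\begin{aligned}\Psi(Q)&\ge c|Q|^{1-1/\mu_1}&&\text{for all blocks with moderate }V_Q,\\ \Psi(Q)&\le A|Q|^{1-1/\mu_2}&&\text{for all blocks.}\end{aligned} \tag{5}$$

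Two published results, valid for all powers of two $M$, supply such pairs.

* For every moderate BMS channel, the entropies of the $M$ bit-channels satisfy $\sum_iH_i(1-H_i)\ge cM^{1-1/3.579}$ [12]; see also [13, Lemma 6]. This gives the first line of (5), because $I-E_0\ge\log(1+H)-H\ge cH(1-H)$.
* For every BMS channel $V$, at least $MI(V)-AM^{1-1/4.714}$ bit-channels have $Z\le1/M$. For the binary erasure channel (BEC), $4.714$ may be replaced by $3.639$ [14, Theorem 2 and (34)]. Each such bit-channel has $E_0\ge1-2/M$, which gives the second line.

Thus $(3.579,4.714)$ is always admissible, and $(3.579,3.639)$ is admissible for the BEC. Fix an admissible pair and put
$$\eta_j=1-\frac1{\mu_j},\qquad \kappa_j=\frac{\mu_j-1}{\mu_j-2}.$$
Then $2/3\le\eta_j<1$, $\;1/\kappa_j=2-1/\eta_j$, and $1<\kappa_2\le\kappa_1\le2$.

### C. PAC coding scheme and sequential decoding

The carrier vector $\mathbf v$ has uniform data bits on a set $\mathcal A$ and zeros elsewhere. Let $\lambda_l=|\mathcal A\cap[1,l]|$. The encoder sends the polar transform of $\mathbf u=\mathbf v\mathbf T+\mathbf w$, where $\mathbf T$ is upper-triangular Toeplitz with first row $(1,t_1,\dots,t_{N-1})$. The offset $\mathbf w$ is uniform and known to the decoder. By channel symmetry, it affects only the breaking of ties.

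The nodes of the code tree are the prefixes of possible carrier vectors. Following [2], the metric of a node with label $\tilde{\mathbf u}^l$ is
$$\log\frac{P(\mathbf y|\tilde{\mathbf u}^l)}{P(\mathbf y)}-B_l,\qquad B_l=\sum_{i\le l}b_i,$$
where the probabilities are computed for uniform $\mathbf u$. We write $\Gamma_l$ for the metric of the correct node at depth $l$. For an interval $J=(k,l]$, put
$$\Gamma(J)=\Gamma_l-\Gamma_k=\sum_{i\in J}(1-\xi_i-b_i).$$

The decoder is the Fano algorithm with fixed threshold spacing $\Delta$, or the stack algorithm, for which we set $\Delta=0$. Ties are broken by a fixed order on the nodes. A node is *visited* when the Fano decoder moves onto it or when it is taken from the top of the stack. Decoding stops at the first visited leaf. The computation $C$ is the number of distinct visited nodes.

We use only three properties of the search.

* **(S1)** A wrong node whose last correct ancestor has depth $k$ is visited only if its metric is at least $\min_{j\ge k}\Gamma_j-\Delta$.
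* **(S2)** A node is visited if every metric on the path from the root to it exceeds the metric of the decoded leaf by more than $\Delta$.
* **(S3)** The visited nodes of depth $l$, in order of first visit, form an initial segment of a list determined by the metrics at depths at most $l$.

For the stack algorithm, these follow directly from the rule of removing the best node. For the Fano algorithm, they follow from its usual description [15, Sec. 6.9]. The first search from a node uses a threshold within $\Delta$ of its metric, and each later search uses a threshold lower by $\Delta$. A search with threshold $T$ visits exactly the descendants reachable without going below $T$. It then returns to the node with threshold $T$, unless it has reached a leaf.

## III. Metric and Computation

Until Section VII, we take $b_i=E_0(1,W_N^{(i)})$, so that $\mathbb E\Gamma(J)=\Psi(J)$. The *cutoff-rate ensemble* has independent uniform bits $t_1,\dots,t_{N-1}$ and the profile
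$$\mathcal A=\{i\le N-\tau:\lfloor B_i\rfloor>\lfloor B_{i-1}\rfloor\},\qquad\tau=2^{\lfloor n/2\rfloor}.$$
Thus $\lambda_l=\lfloor B_l\rfloor$ up to a frozen tail of length $\tau$. Probabilities are taken over the code, the data and the noise. Let $P_e$ be the frame error probability.

The largest drop of the correct-path metric is
$$D=\max_{0\le k\le l\le N}(\Gamma_k-\Gamma_l).$$
Let $D^*$ be the same maximum restricted to $l\le N/2$. The first lemma reduces the computation to these drops. Its last part adapts the list argument of Jacobs and Berlekamp [16] and Arıkan [17].

**Lemma 1.** *For the cutoff-rate ensemble and all $d,L>0$,*
$$P(C>L)\le P(D>d)+AN^22^d/L, \tag{6}$$
$$P_e\le P(D>\tau/4)+AN2^{-\tau/4}, \tag{7}$$
$$P(C>L)\ge P(D^*\ge d)-N^2L2^{-d}-P_e. \tag{8}$$

## IV. Upper Bound on the Drop of the Metric

Over all BMS channels, the variance of $\xi$ is not bounded by a constant times $H$; a binary symmetric channel with small crossover probability shows this. The descendants of a fixed channel behave better.

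**Lemma 2.** *Let $V$ be a descendant of $W$, and let $h=H(V)$.*

*(a) $h\le Ap(V)$ and $\mathbb Ee^{\xi/8}\le1+Ah$.*

*(b) $\ln\mathbb Ee^{\theta(\xi-h)}\le Ah(1-h)\theta^2$ for $0\le\theta\le1/8$.*

*(c) If $V$ has depth at most $n$ and $h\ge1/(2N)$, then $Z(V)\le Anh$.*

Define the *weight* of a block by $\omega(Q)=|Q|H(V_Q)I(V_Q)$. By (2) and concavity,
$$\omega(Q^-)+\omega(Q^+)\le\omega(Q). \tag{9}$$
The weight controls both the drift and the fluctuation of the metric over a block.

**Lemma 3.** *If $\omega(Q)\ge A$, then $\Psi(Q)\ge c\,\omega(Q)^{\eta_1}$. For every block and every $d\ge n$,*
$$P\big(\Gamma(Q)\le\tfrac12\Psi(Q)-d\big)\le\exp(-cd^{1/\kappa_1}).$$

Every interval is a union of at most $2n$ blocks. Adding their drops would lose a factor of $n$ and give the wrong exponent. To avoid this loss, call an interval $J$ *thin* if
$$P(\Gamma(J)\le-d)\le A_0e^{-d/8}\quad\text{for all }d\ge0,$$
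where $A_0$ is a sufficiently large constant.

**Lemma 4.** *Let $\Omega\ge n$. An interval that contains no block of weight greater than $\Omega$ is a disjoint union of at most $A\log^2\Omega$ blocks and thin intervals.*

Together, the last two lemmas control all intervals at once.

**Lemma 5.** *For every $d\ge n$,*
$$P(D>Ad\log^2d)\le AN^2\exp(-cd^{1/\kappa_1}).$$

## V. Lower Bound on the Drop of the Metric

One suitable block gives a lower bound on the tail of $D^*$. To show that a large drop is typical, we need many blocks, and their metrics depend on the same channel outputs. On the BEC, we select blocks that are almost uncorrelated. On every other channel, we select blocks that retain enough randomness given the entire past.

**Lemma 6.** *For $n\le d\le4N^{1/4}$,*
$$P(D^*\ge d)\ge\exp(-Ad^{1/\kappa_2}).$$
*Moreover, $P(D^*\ge cn^{\kappa_2})\to1$.*

## VI. Distribution of Computation

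**Theorem 1.** *Let $W$ be a BMS channel with $0<I(W)<1$, let $(\mu_1,\mu_2)$ be admissible for $W$, and fix $\epsilon>0$. Decode the cutoff-rate ensemble by the Fano or stack algorithm with bias $b_i=E_0(1,W_N^{(i)})$. Then the rate tends to $I(W)$, $P_e\to0$, and*
$$P\big(cn^{\kappa_2}\le\log C\le n^{\kappa_1+\epsilon}\big)\to1. \tag{10}$$
*Furthermore, for all sufficiently large $n$,*
$$P(C>L)\le\exp\big(-(\log L)^{1/(\kappa_1+\epsilon)}\big)\quad\text{if }\log L\ge n^{\kappa_1+\epsilon}, \tag{11}$$
$$P(C>L)\ge\exp\big(-A(\log L)^{1/\kappa_2}\big)\quad\text{if }n\le\log L\le N^{1/4}. \tag{12}$$

The pairs of Section II-B give the following bounds, which hold with probability tending to one and need no scaling assumption.

| Channel | $\kappa_2$ | $\kappa_1$ | Computation |
|---|---|---|---|
| Any nontrivial BMS channel | $1.368\ldots$ | $1.633\ldots$ | $n^{1.36}\le\log C\le n^{1.64}$ |
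| BEC | $1.6101\ldots$ | $1.633\ldots$ | $n^{1.61}\le\log C\le n^{1.64}$ |

Suppose that $W$ has a scaling exponent $\mu$ in the sense that $(\mu-\epsilon,\mu+\epsilon)$ is admissible for all small $\epsilon>0$. Then the two sides of (10) meet:
$$\frac{\log\log C}{\log\log N}\longrightarrow\frac{\mu-1}{\mu-2}\quad\text{in probability}.$$
We do not prove that such an exponent exists. The numerical value $\mu\approx3.627$ for the BEC [12] corresponds to the limit $1.615$.

Since $\kappa_2>1$, the lower bound (12) decays more slowly than any power of $L$. Theorem 1 also holds if repeated forward visits of the Fano decoder are counted. Each node receives at most $2+(N+D)/\Delta$ of them, which only multiplies the last term of (6) by $A(N+d)$.

## VII. Arbitrary Rate Profiles

The cutoff-rate profile lies on the boundary of the design rule, so one might expect a Pareto law for more conservative profiles. The next theorem rules this out on the Gaussian channel, even at rates far below the cutoff rate of $W$.

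**Theorem 2.** *Let $W$ be the BI-AWGN channel with noise variance $\sigma^2$. Fix $R>0$, $\sigma_1>\sigma$ and $\beta>0$. There is $c=c(\sigma,\sigma_1,R,\beta)>0$ such that the following holds for all sufficiently large $N$.*

*Take any PAC code of length $N$ and rate at least $R$ whose ML frame error probability at noise variance $\sigma_1^2$ is at most $1/2$. Take any bias values with*
$$E_0(1,W_N^{(i)})\le b_i\le I(W_N^{(i)}).$$
*Then Fano or stack decoding over $W$ satisfies $\mathbb E[C^\beta]\ge2^{cN}$.*

A bound $P(C>L)\le A_NL^{-\beta}$ for all $L\ge1$ implies $\mathbb E[C^{\beta/2}]\le1+A_N$. For these codes, $A_N$ must therefore be exponential in $N$. By a union bound, the same applies to a Pareto bound that holds for every incorrect subtree, which is the form considered in [2].

## VIII. Conclusion

We showed that random PAC codes matched to the polarized cutoff rates achieve capacity with a typical computation that is quasi-polynomial and not polynomial. The gap between our two exponents comes only from the gap between the bounds in (5). On the Gaussian channel, the same metric has exponentially large computational moments for every code of positive rate with a fixed SNR margin. The scaled bias values proposed in [2] are outside the scope of both theorems.

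## Appendix

### A. Proof of Lemma 1

Because of the offset, $(\mathbf u,\mathbf y)$ is independent of $(\mathbf v,\mathbf T)$. Condition on $\mathbf u,\mathbf y,\mathbf v$, which fixes $D$.

Let $k<l$ and $k+1\in\mathcal A$. There are $2^{\lambda_l-\lambda_k-1}$ wrong nodes of depth $l$ that first differ from $\mathbf v$ at position $k+1$. The label of such a node has $\tilde u_{k+1}=u_{k+1}+1$. For $j\ge1$, the bit $\tilde u_{k+1+j}$ equals $t_j$ plus a function of $t_1,\dots,t_{j-1}$. Its last $l-k-1$ label bits are therefore uniform. Its metric $\tilde\Gamma_l$ satisfies
$$2^{\tilde\Gamma_l-\Gamma_k}=2^{l-k-(B_l-B_k)}P(\tilde u_{k+1},\dots,\tilde u_l|\mathbf y,\mathbf u^k).$$
The posterior probabilities sum to at most one, so the mean of this quantity over $\mathbf T$ is at most $2^{1-(B_l-B_k)}$.

By (S1) and Markov's inequality, the expected number of these nodes that are visited is at most
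$$2^{D+\Delta+(\lambda_l-\lambda_k)-(B_l-B_k)}\le2^{D+\Delta+1}. \tag{13}$$
Summing over $k,l$ and adding the correct nodes gives $\mathbb E[C|\mathbf u,\mathbf y]\le AN^22^D$. This proves (6).

By (3), the last $\tau$ bit-channels have $Z\le\tau Z(W)^{\sqrt N}$, so their bias values exceed $1/2$. For $l=N$, the bound (13) thus improves by a factor $2^{-\tau/2}$. An error requires a visit to a wrong leaf, and (7) follows.

For (8), fix $k<l\le N/2$ and condition instead on $\mathbf T,\mathbf w^l,\mathbf v^k$. The correct node of depth $l$ is uniform among $2^{\lambda_l-\lambda_k}$ candidates. The later bits of $\mathbf u$ are uniform, so given this node, $\mathbf y$ has density
$$P(\mathbf y|\mathbf u^l)=P(\mathbf y|\mathbf u^k)\,2^{\Gamma_l-\Gamma_k+B_l-B_k}.$$
If decoding is correct and $C\le L$, then by (S3) the correct node belongs to a list of at most $L$ candidates determined by $\mathbf y$. Summing over this list and integrating over $\mathbf y$, we obtain
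$$P(\text{correct},\,C\le L,\,\Gamma_l-\Gamma_k\le-d)\le L\,2^{-d+(B_l-B_k)-(\lambda_l-\lambda_k)}\le2L2^{-d}.$$
A union bound over $k,l$ gives (8). ∎

### B. Proof of Lemma 2

Put $F(V)=\mathbb E[(\xi+\xi^2)e^{\xi/8}]$. Given the output, $\xi$ equals $1-\log(1\pm\delta)$ with probability $(1\pm\delta)/2$. Together with (1), this shows that every BMS channel satisfies
$$F(V)\le A,\qquad\mathbb E[(\xi-1)^2e^{\xi/8}]\le A\,\mathbb E\delta^2\le A\,I(V), \tag{14}$$
with absolute constants. We claim that the descendants of $W$ satisfy
$$F(V)\le Ap(V). \tag{15}$$

First let $U$ be the plus transform of any BMS channel. Let $\Lambda$ be its natural LLR given input 0, and define $\nu(dl)=e^{-l/2}P(\Lambda\in dl)$ on the real line. By channel symmetry, $\nu$ is even. Its total mass is $Z(U)$, and $\int e^{-|l|/2}d\nu=2p(U)$.

Since $U$ is a plus transform, $\nu$ is the convolution square of a finite even measure. Its Fourier transform is therefore nonnegative. The Fourier transform of $e^{-a|l|}$ is $2a/(a^2+s^2)$. For $a=1/t\le1/2$, this is at most $t/2$ times its value for $a=1/2$. Hence
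$$\int e^{-|l|/t}\,d\nu\le t\,p(U)\qquad(t\ge2). \tag{16}$$
For $\xi=\log(1+e^{-l})$, we have $(\xi+\xi^2)e^{\xi/8}e^{l/2}\le Ae^{-|l|/4}$. So (16) with $t=4$ proves (15) for $U$. Since $\nu(|l|>t)\le2e^{-t/2}$, (16) with $t=4n$ also gives
$$Z(U)\le An\,p(U)+2N^{-2}. \tag{17}$$
Both (15) and (17) hold for $U=W$ as well, because $p(W)>0$.

Every descendant has the form $V=U^{-j}$, where $U$ is $W$ or a plus transform. Let $K=2^j$. By (3),
$$p(V)\ge\tfrac12\big(1-e^{-2Kp(U)}\big)\ge c\min\{1,Kp(U)\}. \tag{18}$$
If $Kp(U)\ge1$, then (15) follows from (14). Suppose $Kp(U)<1$. The posterior of the true parity is at least the product of the posteriors of the $K$ true bits. Thus the variable $\xi$ of $V$ is at most a sum of $K$ independent copies of that of $U$, and
$$F(V)\le\big(KF(U)+K^2F(U)^2\big)(1+F(U))^K\le AKp(U).$$
With (18), this proves (15).

Part (a) follows from $h\le F(V)$, $\;\mathbb Ee^{\xi/8}\le1+F(V)$, and $2p\le h$.

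For (b), Taylor's theorem gives
$$\mathbb Ee^{\theta(\xi-h)}\le1+\tfrac12\theta^2\,\mathbb E[(\xi-h)^2e^{\xi/8}].$$
The last expectation is at most $Ah$ by (15) when $h\le1/2$, and at most $A(1-h)$ by (14) when $h>1/2$.

For (c), combine $Z(V)\le\min\{1,KZ(U)\}$ and $K\le N$ with (17) and (18). This gives $Z(V)\le An\,p(V)+2/N\le Anh$. ∎

### C. Proof of Lemma 3

By (1), (3) and Lemma 2(a), every descendant $V$ satisfies
$$H(V^{-j})\ge1-e^{-c2^jH(V)},\qquad I(V^{+j})\ge1-e^{-2^{j-1}I(V)}. \tag{19}$$
The second inequality uses $H(V^{+j})\le Z(V)^{2^j}\le H(V)^{2^{j-1}}$.

Let $h=H(V_Q)$. If $h<1/4$, the first $j$ with $H(V_Q^{-j})\ge1/4$ satisfies $2^j\le A/h$. This channel is moderate, since one step at most doubles $H$. If $h>3/4$, the same argument applies to $I$ and plus transforms. So if $\omega(Q)\ge A$, then $Q$ contains a block of length at least $c\,\omega(Q)$ with a moderate channel. The drift bound follows from (5).

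By (4), Lemma 2(b) and the Chernoff bound,
$$P\big(\Psi(Q)-\Gamma(Q)\ge t\big)\le\exp\big(-c\min\{t,\;t^2/\omega(Q)\}\big).$$
Take $t=d+\Psi(Q)/2$. If $\omega(Q)\le d^{1/\eta_1}$, then $t^2/\omega(Q)\ge d^{2-1/\eta_1}$. Otherwise, the drift bound gives $t^2/\omega(Q)\ge c\,\omega(Q)^{2\eta_1-1}\ge cd^{2-1/\eta_1}$. Since $2-1/\eta_1=1/\kappa_1<1$, the lemma follows. ∎

### D. Proof of Lemma 4

We first identify three kinds of thin intervals. In each case, thinness follows from Markov's inequality.

**(T1)** Suppose $\sum_{i\in J}I(W_N^{(i)})\le1$. The reciprocal of the posterior of $\mathbf u_J$ has mean at most $2^{|J|}$. Hence $\mathbb E2^{-\Gamma(J)}\le2^{\sum_Jb_i}\le2$.

**(T2)** Suppose $J\subseteq Q$ and $\omega(Q)\le1/2$. Either $|Q|I(V_Q)\le1$ and (T1) applies, or $|Q|H(V_Q)\le1$. In the latter case, $-\Gamma(J)\le\sum_{i\in Q}\xi_i$. Then (4) and Lemma 2(a) give $\mathbb Ee^{-\Gamma(J)/8}\le A$.

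**(T3)** Suppose $J=Q\setminus Q^{-j}$ and $|Q|KZ^2\le1$, where $K=2^j$ and $Z=Z(V_Q)$. The bits preceding $J$ reveal the parities of $|Q|/K$ groups of inputs. So $2^{\sum_J\xi_i}$ is a product of $|Q|/K$ independent factors of the form
$$\sum_{S\subseteq\{1,\dots,K\},\ |S|\text{ even}}\ \prod_{a\in S}e^{-\Lambda_a},$$
where the $\Lambda_a$ are independent LLRs in favor of the true inputs. Since $\mathbb Ee^{-\Lambda_a/2}=Z$, the square root of one factor has mean at most $\sum_{|S|\text{ even}}Z^{|S|}\le\cosh(KZ)\le e^{K^2Z^2/2}$. Hence $\mathbb E2^{-\Gamma(J)/2}\le e^{1/2}$.

Every interval splits into a suffix of one block and a prefix of another, so it suffices to treat suffixes and prefixes. Let $J$ be one of these. Let $Q$ be the smallest block containing it, and put $M=|Q|$. If $J=Q$ or $\omega(Q)\le1/2$, one piece suffices. Otherwise, define the following.

* For a suffix, $Q_j=Q^{-j}$, $\;S_j=Q_j^+$, and $x(\cdot)$ is the entropy of the channel of a block.
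* For a prefix, $Q_j=Q^{+j}$, $\;S_j=Q_j^-$, and $x(\cdot)$ is its capacity.

Write $x_j=x(Q_j)$ and $x=x_0$. The sequence $x_j$ is nondecreasing, and $x\ge1/(2N)$. For some $b\ge1$,
$$J=S_0\cup\dots\cup S_{b-1}\cup J',$$
where $J'$ is empty or is a proper suffix, respectively prefix, of $S_b$.

By (2), $x_j^2\le x(S_j)\le x_j$, so
$$\omega(S_j)\ge\tfrac12x_j\,\omega(Q_j). \tag{20}$$
We also have
$$x(S_j)\le An^2(2^jx)^2,\qquad Q\setminus Q_j\text{ is thin if }An^2M2^jx^2\le1. \tag{21}$$
For a suffix, (21) follows from $x(S_j)\le(2^jZ(V_Q))^2$, Lemma 2(c) and (T3). For a prefix, (1) and the product rule for $\delta$ give $x(S_j)\le2x_j^2\le2(2^jx)^2$. The capacities in $Q\setminus Q_j$ then sum to at most $M2^jx^2$, and (T1) applies.

Consider the indices $j<b$ with $x_j<1/4$. By (19), $x_j\ge c2^jx$. Then (20) gives
$$cM2^jx^2\le\omega(S_j)\le\Omega. \tag{22}$$
By (21), all but $O(\log(n^2\Omega))=O(\log\Omega)$ of these blocks $S_j$ merge into one thin interval.

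Next consider the indices $j<b$ with $x_j\ge1/4$. By (20) and (9),
$$\omega(Q_j)\le8\Omega,\qquad\omega(Q_{j+1})\le\tfrac78\omega(Q_j). \tag{23}$$
After $O(\log\Omega)$ such indices, either we reach $b$, or $\omega(Q_j)\le1/2$. In the latter case, all that remains of $J$ is thin by (T2).

Thus $O(\log\Omega)$ pieces cover either $J$ or $J\setminus J'$. If $J'$ remains, we claim that
$$\omega(S_b)\le\min\{\tfrac78\omega(Q),\;An^2\Omega\}.$$
If $x_{b-1}\ge1/4$, this follows from (23) and (9). Otherwise $x_b\le1/2$, so $\omega(S_b)\le\omega(Q_b)/2$. In this case, (21) and (22) also give $\omega(S_b)\le An^2M2^bx^2\le An^2\Omega$.

Now repeat the procedure on $J'$. By the claim, the weight of the enclosing block falls below $1/2$ within $O(\log\Omega)$ rounds. Each round uses $O(\log\Omega)$ pieces. ∎

### E. Proof of Lemma 5

By Lemma 3 and a union bound, the following holds except with probability $AN^2\exp(-cd^{1/\kappa_1})$: every block has $\Gamma(Q)\ge\Psi(Q)/2-d$, and every thin interval has $\Gamma(J)\ge-d$.

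Assume this event, and let $J$ be any interval. If $J$ contains no block of weight greater than $d^4$, Lemma 4 gives $\Gamma(J)\ge-Ad\log^2d$. Otherwise, split $J$ into its at most $2n$ maximal blocks. By (9), one of them has weight greater than $d^4$. Therefore $\Gamma(J)\ge cd^{4\eta_1}-2nd\ge0$, since $4\eta_1\ge8/3$ and $d\ge n$. ∎

### F. Proof of Lemma 6

We use Kolmogorov's lower bound [18, Lemma 8.1]. Consider a sum of independent centered variables bounded by $a$, with total variance $s^2$. It exceeds $t$ with probability at least $e^{-t^2/s^2}$, provided that $t/s$ is sufficiently large and $ta/s^2$ is sufficiently small.

Let $M$ be the power of two with $M^{\eta_2}\le d<(2M)^{\eta_2}$. Then $M\le AN^{3/8}$, so the depth $k=n-\log M$ is at least $n/2$. All blocks selected below lie in the first half of the indices and have length between $M$ and $AM$. By (5), their drift is at most $Ad$. So for $t$ equal to a sufficiently large constant times $d$, the event
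$$E_Q=\{\Psi(Q)-\Gamma(Q)\ge t\}$$
implies $D^*\ge d$. Uniformly in $d$, we have $t/\sqrt M\to\infty$, $\;t/M\to0$, and $t^2/M\le Ad^{1/\kappa_2}$.

Put $q=\exp(-Ad^{1/\kappa_2})$. We will construct $r\ge N^{c}$ disjoint blocks such that
$$P(E_Q)\ge q/2,\qquad P(\text{no }E_Q\text{ occurs})\le AN^{-c}/q+o(1). \tag{24}$$
The first inequality proves the first assertion. For the second, take $d=c'n^{\kappa_2}$ with $c'$ so small that $N^{-c}/q\to0$.

**Case 1: $W$ is not an erasure channel.** This means that $P(0<\delta<1)>0$, a property inherited by both transforms.

Identify BMS channels with laws of $\delta$ on $[0,1]$. In the weak topology, this space is compact and both transforms are continuous. Choose $s_0>0$ so that, for every $s\in[1,2]$, the channel with Gaussian LLR $\mathcal N(2s,4s)$ has $P(1/4<\delta<3/4)\ge2s_0$. Define
$$\mathcal O=\{V:P(\tfrac14<\delta<\tfrac34)>s_0\},\qquad\mathcal K=\{V:P(\tfrac14\le\delta\le\tfrac34)\ge s_0\}.$$
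Then $\mathcal O$ is open, $\mathcal K$ is compact, and $\mathcal O\subseteq\mathcal K$.

We first show that every non-erasure channel $V$ has a descendant in $\mathcal O$. Such a channel has $0<\mathbb E\delta^4<\mathbb E\delta^2<1$. Let $\delta_b$ belong to $V^{-b}$, and choose $a$ with $s=2^a\mathbb E\delta_b^2\in[1,2)$. By the product rule, $2^a\mathbb E\delta_b^4\to0$ as $b\to\infty$.

The LLR of $(V^{-b})^{+a}$ is a sum of $2^a$ independent terms, each equal to $\pm2\operatorname{artanh}\delta_b$ with conditional probability $(1\pm\delta_b)/2$. For fixed $\epsilon\in(0,1)$, we have $2^aP(\delta_b>\epsilon)\to0$. The terms truncated to $\delta_b\le\epsilon$ have total mean $2s+o(1)$ and total variance $4s+o(1)$. By the central limit theorem for triangular arrays, $(V^{-b})^{+a}\in\mathcal O$ for large $b$.

Apply this to both children of each $V\in\mathcal K$. The same two sequences of transforms work in a neighborhood of $V$. By compactness, there is a constant $\rho$ such that every $V\in\mathcal K$ has two descendants in $\mathcal K$ within $\rho$ levels, one below each child.

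Start from a descendant of $W^-$ in $\mathcal K$, and split in this way as long as the depth is at most $k-\rho$. This yields disjoint blocks $Q_1<\dots<Q_r$ with $r\ge N^c$, channels in $\mathcal K$, and lengths in $[M,2^\rho M]$.

Let $\mathcal F_i$ be generated by $\mathbf y$ and the bits preceding $Q_i$. The variables $\delta_j$ of the inputs of $Q_i$ are i.i.d. and $\mathcal F_i$-measurable. Given $\mathcal F_i$, the variables $\xi_j'$ in (4) are independent, with laws determined by the $\delta_j$. Let $T_i\in\mathcal F_i$ be the event that

* at least $s_0|Q_i|/2$ inputs have $\delta_j\in[1/4,3/4]$, and
* $\sum_j\mathbb E[\xi_j'|\mathcal F_i]\ge|Q_i|H(V_{Q_i})-t$.

By Chebyshev's inequality, $P(T_i)\to1$ uniformly in $i$.

Condition on $\mathcal F_i$, assume $T_i$, and center each $\xi_j'$ at its conditional mean. The terms with $\delta_j\in[1/4,3/4]$ are bounded and have total variance of order $M$. By Kolmogorov's bound, their sum exceeds $3t$ with probability at least $\exp(-At^2/M)$. The other terms have total variance at most $AM$, so their sum exceeds $-t$ with probability at least $1/2$. Hence $P(E_{Q_i}|\mathcal F_i)\ge q$ on $T_i$, which proves the first part of (24).

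The event $E_{Q_i}$ belongs to $\mathcal F_{i'}$ for all $i'>i$. By successive conditioning,
$$\mathbb E\prod_{i=1}^r\mathbf 1_{E_{Q_i}^c}(1-q)^{-\mathbf 1_{T_i}}\le1.$$
With probability $1-o(1)$, at least $r/2$ of the events $T_i$ occur. Therefore
$$P(\text{no }E_{Q_i}\text{ occurs})\le(1-q)^{r/2}+o(1)\le\frac2{qr}+o(1).$$

**Case 2: $W$ is a BEC.** Here $\xi$ is the erasure indicator. The minus and plus transforms take the OR and the AND of two independent indicators.

We use Witsenhausen's theorem [19]. If $(\alpha_j,\beta_j)$ are i.i.d. pairs of binary variables with correlation coefficient $\varrho$, then any function of $(\alpha_j)$ and any function of $(\beta_j)$ have correlation at most $|\varrho|$ in absolute value.

For two children of a BEC with erasure probability $z$, a direct calculation gives $\varrho^2=z(1-z)/(2+z(1-z))\le1/9$. Hence the indicators of any two distinct descendants at the same depth have correlation at most $1/3$, as in [7].

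A moderate BEC has a moderate child. Both of its children have erasure probability in $[1/16,15/16]$, and each has a moderate descendant three levels further down. So the number of moderate descendants at least doubles every four levels. Since $W^-$ has a moderate descendant, there are $r\ge N^{1/17}$ moderate blocks at depth $\lfloor n/4\rfloor$ in the first half.

Take two of them, with erasure probabilities $z,z'$ and joint erasure probability $z''$. By the correlation bound and the Cauchy–Schwarz inequality,
$$\frac{z''}{\sqrt{zz'}}\le\sqrt{zz'}+\tfrac13\sqrt{(1-z)(1-z')}\le\tfrac13+\tfrac23\sqrt{zz'}\le\tfrac56 .$$
Apply $a$ plus transforms to each block, where $K=2^a\in(n/32,n/16]$. The three probabilities are raised to the power $K$. The correlation of the resulting indicators is then at most $4(5/6)^K\le4N^{-c}$ in absolute value.

The new erasure probabilities are at least $4^{-K}\ge N^{-1/8}$. By (19), at most $n/8+A$ minus transforms make each channel moderate again. The depth is still below $n/2$. Continue through moderate children to depth $k$, and call the resulting blocks $Q_1,\dots,Q_r$.

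By (4), $\Psi(Q_i)-\Gamma(Q_i)$ is a centered binomial variable with variance of order $M$. Kolmogorov's bound gives $P(E_{Q_i})\ge q$. Each event $E_{Q_i}$ is a function of the input erasures of the block reached after the $a$ plus transforms. By Witsenhausen's theorem, distinct events have correlation at most $4N^{-c}$. Chebyshev's inequality for $\sum_i\mathbf 1_{E_{Q_i}}/P(E_{Q_i})$ now gives
$$P(\text{no }E_{Q_i}\text{ occurs})\le\frac{1/r+4N^{-c}}q .$$
This proves (24) in both cases. ∎

### G. Proof of Theorem 1

The dimension is $\lfloor B_{N-\tau}\rfloor$, and $B_N=NI(W)-\Psi([1,N])$. By (5), the rate tends to $I(W)$.

Apply Lemma 5 with $d=y/(A\log^2y)$. For large $n$, it gives
$$P(D>y)\le\exp\big(-y^{1/(\kappa_1+\epsilon/2)}\big)\quad\text{for all }y\ge\tfrac12n^{\kappa_1+\epsilon}. \tag{25}$$
Combining (25) with (6) at $d=\frac12\log L$ proves (11), and hence the upper bound in (10). Since $\kappa_1\le2$ and $\epsilon$ is arbitrary, (7) and (25) give
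$$P_e\le\exp\big(-N^{1/4-o(1)}\big).$$

For (12), take $d=4\log L$ in (8). Since $L\ge N$, Lemma 6 gives
$$P(C>L)\ge\exp\big(-A(\log L)^{1/\kappa_2}\big)-1/L-P_e .$$
The first term dominates the other two, because $\kappa_2>1$ and $\log L\le N^{1/4}$.

Finally, take $d=cn^{\kappa_2}$ from Lemma 6 and $L=2^{d/2}$. Then (8) gives $P(C>L)\to1$, which is the lower bound in (10). ∎

### H. Proof of Theorem 2

Let $W_\theta$ have noise variance $(1+\theta)\sigma^2$, where $0<\theta\le\theta_0=\min\{1,\sigma_1^2/\sigma^2-1\}$. Let $P_\theta$ denote probability when the channel is $W_\theta$ and the decoder still uses the metric of $W$.

Fix an integer $r$ with $2^{-r}\le R/4$. The channel $W^{+r}$ is equivalent to a BI-AWGN channel with variance $2^{-r}\sigma^2$. BI-AWGN capacity has a positive continuous derivative in the SNR. So there is $c_1=c_1(\sigma,R)>0$ with
$$2^{-r}\big[I(W^{+r})-I(W_\theta^{+r})\big]\ge c_1\theta. \tag{26}$$

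**Step 1: A block with many information bits and few plus transforms.** Let $g$ be a large integer, to be chosen below. For a uniform index, the number of plus transforms minus the number of minus transforms is a simple random walk in the depth. By recurrence, it hits $-g$ within some $m_0=m_0(g,R)$ steps with probability at least $1-R/4$.

The blocks at which it first hits $-g$ are disjoint. None contains the block of the last $2^{-r}N$ indices, since that block is reached by plus transforms only. Discard those contained in it, and those of depth greater than $m_0$. The remaining blocks contain at least $RN/2$ information indices.

One of them, $Q=(k,k+M]$, therefore contains at least $RM/2$. Its depth $m$ and its number $m_+$ of plus transforms satisfy
$$m\le m_0,\qquad M=2^{-m}N,\qquad2m_+-m=-g,\qquad k\le(1-2^{-r})N.$$

**Step 2: All paths through this block lose little metric.** Let $\Lambda_1,\dots,\Lambda_M$ be the decoder's LLRs for the inputs of $Q$, given the correct past. Every assignment of these inputs has posterior at least $\prod_j(1+e^{|\Lambda_j|})^{-1}$. Since $b_i\le1$, every node with depth in $Q$ below the correct node of depth $k$ has metric at least
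$$\Gamma_k-\sum_{j=1}^M\big(1+|\Lambda_j|\log e\big).$$
A minus step does not increase the mean absolute LLR, and a plus step at most doubles it. By Markov's inequality, with $P_\theta$-probability at least $0.9$, all these metrics are at least
$$\Gamma_k-A_1M2^{m_+}, \tag{27}$$
where $A_1$ depends only on $\sigma$.

Choose $\theta=(2A_1/c_1)2^{m_+-m}$. Then
$$A_1M2^{m_+}=\tfrac12c_1\theta N,\qquad N\theta^2=(2A_1/c_1)^2\,2^{-g}M. \tag{28}$$
In particular, $\theta\le\theta_0$ when $g$ is large. For fixed $g$, only finitely many values of $\theta$ can occur. The error terms below are therefore uniform over the codes.

**Step 3: The correct path ends far below its early values.** Define $\xi_i^\theta$ like $\xi_i$, using the posterior of $W_\theta$. Let $H_i^\theta$ be its mean under $P_\theta$.

For each $l$, the quantity $2^{\sum_{i>l}(\xi_i^\theta-\xi_i)}$ is a ratio of two posteriors and has $P_\theta$-mean one. So with probability at least $1-1/N$,
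$$\sum_{i>l}\xi_i\ge\sum_{i>l}\xi_i^\theta-2n\quad\text{for all }l\le k.$$

Every BMS channel satisfies $\mathbb E|\xi-H|\le A\sqrt{H(1-H)}$. This follows from $\xi\ge0$ when $H\le1/2$, and from (14) otherwise. Polarization then gives $\sum_i|\xi_i^\theta-H_i^\theta|=o(N)$ in probability. Also, $\sum_i[I(W_N^{(i)})-b_i]=o(N)$ by (5). Hence, with $P_\theta$-probability $1-o(1)$, for all $l\le k$,
$$\Gamma_N-\Gamma_l\le\sum_{i>l}\big[I((W_\theta)_N^{(i)})-I(W_N^{(i)})\big]+o(N)\le-c_1\theta N+o(N). \tag{29}$$
In the last step, every summand is nonpositive by degradation, and (26) applies to the last $2^{-r}N$ summands.

**Step 4: Change of measure.** Shrinking the noise vector preserves correct minimum-distance decoding. So with $P_\theta$-probability at least $1/2$, no leaf has metric greater than $\Gamma_N$.

For large $N$, this event, (27) and (29) hold together with $P_\theta$-probability at least $1/3$. By (28), every path that follows the correct path to depth $k$ and then crosses $Q$ stays above $\Gamma_N+\Delta$. By (S2), all these paths are visited. Thus the event $E=\{C\ge2^{RM/2}\}$ has $P_\theta(E)\ge1/3$.

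The relative entropy of $P_\theta$ with respect to $P$ is $\frac N2(\theta-\ln(1+\theta))\le N\theta^2/4$ nats. The data-processing inequality gives $P_\theta(E)\ln(1/P(E))\le N\theta^2/4+\ln2$. Hence $P(E)\ge\frac18e^{-N\theta^2}$, and by (28),
$$\mathbb E[C^\beta]\ge\tfrac18\exp\Big(M\Big[\tfrac12\beta R\ln2-(2A_1/c_1)^22^{-g}\Big]\Big).$$
Neither $A_1$ nor $c_1$ depends on $g$, so we can choose $g$ to make the bracket positive. Since $M\ge2^{-m_0}N$, the theorem follows. ∎
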